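\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,indentfirst}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Yh}{\hat{Y}_r}

\title{A Concavity Proof of Shiu's Counterexample to a Proposed Capacity Formula for the Relay Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shiu recently refuted a proposed formula for the capacity of the relay channel, using a channel made of one noiseless bit pipe and two binary symmetric links. His proof quotes a strong data-processing inequality. We give a short proof, for the same channel, in which the concavity of mutual information takes the place of that result. A second application of concavity recovers his numerical bound as well. Apart from basic properties of entropy, we use only the coding theorem for the binary symmetric channel.
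\end{abstract}

\section{Introduction}

The relay channel of van der Meulen \cite{van71} describes a sender and a receiver who are assisted by a third terminal. Cover and El Gamal \cite{cov79} bounded its capacity from above by the cutset bound, and from below by the decode-forward and compress-forward rates. Exact answers have been found for special classes, including degraded channels \cite{cov79} and channels with orthogonal sender components \cite{el05}.

Ponniah \cite{pon26} recently proposed that the capacity of every discrete memoryless relay channel is the largest of three rates, one of decode-forward type and two of compress-forward type. Shiu \cite{shiu26} refuted this with a channel whose capacity is at least $1.18872\ldots$ bits, while the proposed formula gives at most $1.04718\ldots$ bits. His proof is the only earlier one that we know. It rewrites the compress-forward objective and both sides of its constraint conditionally on one component of the source input. It then applies the post-processing strong data-processing inequality (post-SDPI) for the binary symmetric channel, quoted from \cite{pol25}, and finally accounts for the correlation between that component and the relay input.

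In this paper we give a simpler proof of Shiu's result. We leave the constraint as it stands and express the objective through the conditional entropy of the destination's output, so that the correlation between the inputs needs no separate treatment. What remains is to show that a fixed fraction of the relay's compression rate is spent on describing noise. Any positive fraction refutes the formula, and the fraction $1/4$ follows in two lines from the concavity of mutual information in the input distribution. To match Shiu's numerical bound, we then raise the fraction to $3/4$ by noting that the second derivative of mutual information is also concave. This last inequality is the case of the post-SDPI that he quotes. We prove it in full, but the refutation does not depend on it.

The channel, its coding scheme, and the relaxation of the two compress-forward constraints to a single one are taken from \cite{shiu26}. The rate spent on noise is the familiar penalty term of compress-forward \cite{emz06} and noisy network coding \cite{lim11}. Splitting a common part off the rows of a channel is Doeblin's minorization idea; see \cite{rag16} for its use in data-processing inequalities. Comparing information quantities through their convexity in the input distribution is also a classical method \cite{ww75}.

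Section \ref{sec:model} recalls the model and the proposed formula. Section \ref{sec:proofs} contains the counterexample and the proofs, and Section \ref{sec:conclusion} closes with a few comments.

\subsection*{Notation}
All alphabets are finite, and information is measured in bits. We write $H(P)$ for the entropy of a probability mass function (pmf) $P$, and $\mathrm{BSC}(\delta)$ for the binary symmetric channel that flips its input with probability $\delta$. The binary entropy function is $h_2$, and we abbreviate $h := h_2(1/4) = 0.81127\ldots$

\section{Relay Channel and the Proposed Formula} \label{sec:model}

A discrete memoryless relay channel is a transition law $p(y_r,y_d|x_s,x_r)$. The source sends $X_s$, the relay sends $X_r$ and observes $Y_r$, and the destination observes $Y_d$. In a code of length $n$ and rate $R$, the sequence $X_s^n$ is a function of a uniform message taking $\lceil 2^{nR}\rceil$ values, each relay symbol $X_{ri}$ is a function of the past observations $Y_r^{i-1}$, and the destination estimates the message from $Y_d^n$. The capacity $C$ is the supremum of the rates at which the error probability can be made to vanish as $n\to\infty$.

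We recall the proposal of \cite{pon26} following its presentation in \cite[Section 2]{shiu26}. The decode-forward rate is
\[
    R_{\mathrm{DF}} := \max_{p(x_s,x_r)} \min\{I(X_s;Y_r|X_r),\ I(X_s,X_r;Y_d)\}.
\]
The uncoordinated and coordinated compress-forward rates, $R_{\mathrm{U-CF}}$ and $R_{\mathrm{C-CF}}$, involve an auxiliary compression variable $\Yh$. Each is the supremum of
\[
    J := I(X_s;\Yh,Y_d|X_r)
\]
over a set of joint pmfs of the form
\begin{equation}
    p(x_s,x_r)\,p(y_r,y_d|x_s,x_r)\,p(\hat y_r|y_r,x_r). \label{eq:form}
\end{equation}
The pmfs admitted for $R_{\mathrm{U-CF}}$ must satisfy $I(\Yh;Y_r|X_r) < I(X_r;Y_d)$, and those admitted for $R_{\mathrm{C-CF}}$ must satisfy $I(\Yh;Y_r|X_r) < I(\Yh,X_r;Y_d)$. In either case,
\begin{equation}
    I(\Yh;Y_r|X_r) \le I(\Yh,X_r;Y_d). \label{eq:constraint}
\end{equation}
Both sets are subject to further conditions, which we do not need: we shall bound $J$ for every pmf satisfying \eqref{eq:form} and \eqref{eq:constraint}, with arbitrarily correlated inputs and any finite alphabet for $\Yh$. The statement to be refuted is the following.

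\begin{claim}[Theorem 4 in \cite{pon26}]
Every discrete memoryless relay channel has capacity equal to $C_{\mathrm{prop}} := \max\{R_{\mathrm{DF}}, R_{\mathrm{U-CF}}, R_{\mathrm{C-CF}}\}$.
\end{claim}

\section{The Counterexample and Its Proof} \label{sec:proofs}

\subsection{The Relay Channel $\mathcal R$}

In Shiu's channel $\mathcal R$, the source sends two bits $X_s=(A,B)$ and the relay sends one bit $X_r$. The observations are
\[
    Y_r = A\oplus N_1, \qquad Y_d=(B,Z), \qquad Z = X_r\oplus N_2,
\]
where the $\mathrm{Bern}(1/4)$ bits $N_1,N_2$ are drawn anew at each use, independently of each other and of the inputs.

\begin{theorem}[Shiu \cite{shiu26}] \label{thm:main}
For the channel $\mathcal R$:
\begin{enumerate}
    \item[(a)] $C_{\mathrm{prop}} < 2-h \le C(\mathcal R)$, so the Claim is false;
    \item[(b)] more precisely, $C_{\mathrm{prop}} \le 5/4-h/4 = 1.04718\ldots$, whereas $2-h = 1.18872\ldots$
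\end{enumerate}
\end{theorem}

Part (a) is proved in Sections \ref{sec:lower} and \ref{sec:upper}, and part (b) in Section \ref{sec:constant}.

\subsection{Lower Bound on $C(\mathcal R)$} \label{sec:lower}

\begin{lemma} \label{lem:lower}
$C(\mathcal R)\ge 2-h$.
\end{lemma}

\begin{proof}
Let $0<r<1-h$. By the channel coding theorem \cite[Theorem 7.7.1]{ct06}, $\mathrm{BSC}(1/4)$ has codes of length $n$ and rate at least $r$ whose maximal error probability $\epsilon_n$ tends to $0$. Use $k+1$ blocks of length $n$. In each of the first $k$ blocks the source sends a codeword on $A$. The relay decodes it and sends the decoded codeword in the next block, and the destination decodes that from $Z$. Meanwhile $B$ carries one uncoded bit per use. The error probability is at most $2k\epsilon_n$, and the rate is at least $1+kr/(k+1)$. Let $n\to\infty$, then $k\to\infty$ and $r\to 1-h$.
\end{proof}

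\subsection{Upper Bound on the Formula of \cite{pon26}} \label{sec:upper}

Fix a pmf for $\mathcal R$ that satisfies \eqref{eq:form} and \eqref{eq:constraint}, and put
\[
    T := I(\Yh;Y_r|X_r), \qquad L := I(\Yh;Y_r|X_s,X_r), \qquad G := H(Y_d|\Yh,X_r).
\]
Thus $T$ is the compression rate, and $L$ is the part of it that describes the noise $N_1$.

Given a value $x_r$ of positive probability, let $P_y := p(\,\cdot\,|y,x_r)$ for $y\in\{0,1\}$ be the two rows of the compression channel. The mutual information across that channel with a $\mathrm{Bern}(t)$ input is
\[
    f(t) := H\big((1-t)P_0+tP_1\big)-(1-t)H(P_0)-tH(P_1), \qquad 0\le t\le 1.
\]
This function is continuous, concave and nonnegative, with $f(0)=f(1)=0$. Let $\alpha := \Pr(A=1|X_r=x_r)$. Given $X_r=x_r$, the bit $Y_r$ is $\mathrm{Bern}(s)$ with $s := \frac34\alpha+\frac14(1-\alpha)$. Given $X_s$ as well, it is $\mathrm{Bern}(1/4)$ or $\mathrm{Bern}(3/4)$ according as $A=0$ or $A=1$, and by \eqref{eq:form} the compression channel is unchanged. Hence
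\begin{equation}
    T=\E\big[f(s)\big], \qquad L=\E\big[(1-\alpha)f(\tfrac14)+\alpha f(\tfrac34)\big], \label{eq:TL}
\end{equation}
where the expectation is over $X_r$, on which $f$, $\alpha$ and $s$ depend.

\begin{lemma} \label{lem:quarter}
$L\ge \frac14 T$.
\end{lemma}

\begin{proof}
Each $t\in\{\frac14,\frac34\}$ equals $\frac14 s+\frac34 s'$ with $s'=(4t-s)/3\in[0,1]$. Since $f$ is concave and nonnegative, $f(t)\ge\frac14 f(s)$. Now apply \eqref{eq:TL}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
By \eqref{eq:form}, $\Yh$ is independent of $X_s$ given $(Y_r,X_r)$, so $I(X_s;\Yh|X_r)=T-L$. Also $N_2$ is independent of $(X_s,X_r,\Yh)$, so $I(X_s;Y_d|\Yh,X_r)=G-h$. Adding the two gives
\[
    J = T-L+G-h.
\]
The constraint \eqref{eq:constraint} reads $T\le H(Y_d)-G$. Therefore
\[
    T+G\le 2, \qquad\text{while}\qquad G\le H(B)+H(Z|X_r)\le 1+h.
\]
Consequently, whenever $L\ge\lambda T$ with $\lambda\in[0,1]$,
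\begin{equation}
    J \le (1-\lambda)(T+G)+\lambda G-h \le 2-h-\lambda(1-h). \label{eq:gap}
\end{equation}
Lemma \ref{lem:quarter} allows $\lambda=\frac14$, so both compress-forward rates are at most $2-h-\frac14(1-h)$. Finally, $R_{\mathrm{DF}}\le 1-h$, because $I(X_s;Y_r|X_r)=H(Y_r|X_r)-h$ for every input pmf. Since $h<1$, we conclude that $C_{\mathrm{prop}}<2-h$, and Lemma \ref{lem:lower} completes the proof.
\end{proof}

\subsection{The Numerical Bound of \cite{shiu26}} \label{sec:constant}

For part (b) we only need a larger $\lambda$ in \eqref{eq:gap}. We keep the notation of Section \ref{sec:upper}.

\begin{lemma} \label{lem:threequarters}
$L\ge\frac34 T$.
\end{lemma}

\begin{proof}
Fix $x_r$. On $(0,1)$ the second derivative
\[
    f''(t) = -\frac{1}{\ln 2}\sum_{u:\,P_0(u)\ne P_1(u)}\frac{(P_1(u)-P_0(u))^2}{(1-t)P_0(u)+tP_1(u)}
\]
is concave, since $1/x$ is convex for $x>0$. Regard $\alpha\in[0,1]$ as a variable, with $s=\frac34\alpha+\frac14(1-\alpha)$ as before, and put
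\[
    g(\alpha) := f(s)-(1-\alpha)f(\tfrac14)-\alpha f(\tfrac34).
\]
The continuous function $\frac34f(\alpha)+\frac14f(1-\alpha)-4g(\alpha)$ vanishes at $\alpha=0$ and $\alpha=1$. As $ds/d\alpha=\frac12$, its second derivative is $\frac34f''(\alpha)+\frac14f''(1-\alpha)-f''(s)$, which is at most $0$ by the concavity of $f''$. The function is therefore nonnegative on $[0,1]$. Together with the concavity of $f$, this gives
\[
    4g(\alpha)\le \tfrac34f(\alpha)+\tfrac14f(1-\alpha)\le f(s).
\]
Taking $\alpha=\Pr(A=1|X_r=x_r)$ and averaging over $X_r$, we get $4(T-L)\le T$ from \eqref{eq:TL}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
By Lemma \ref{lem:threequarters} we may take $\lambda=\frac34$ in \eqref{eq:gap}, so both compress-forward rates are at most $5/4-h/4$. The same bound holds for $R_{\mathrm{DF}}$, which is at most $1-h$.
\end{proof}

\section{Concluding Remarks} \label{sec:conclusion}

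The proposed formula fails on $\mathcal R$ for a simple reason. A relay that decodes the whole message is limited by its own link, and a relay that compresses must spend a fixed share of its rate on noise. Decoding only the part of the message carried by $A$ avoids both losses. The exact size of the share plays no role in the refutation, and neither does the crossover probability $1/4$. If both noises are $\mathrm{Bern}(\delta)$ with $0<\delta<1/2$, then the arguments of Sections \ref{sec:lower} and \ref{sec:upper}, with $\delta$ and $1-\delta$ in place of $\frac14$ and $\frac34$, give $C-C_{\mathrm{prop}}\ge\delta\,(1-h_2(\delta))>0$. For a discussion of where the converse argument of \cite{pon26} breaks down, we refer to \cite{shiu26}.

\end{document}
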